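\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Model Monotonicity under Private Budgets:\\ Can a Truthful Auction Avoid Losing from Better Predictions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Badanidiyuru (2026) proved that refining a prediction model never lowers first-price revenue from target-CPA (tCPA) bidders who have no budgets. He showed that budgets destroy this guarantee, and asked whether an incentive-compatible mechanism can restore it. We answer this question for tCPA bidders, with both targets and budgets private. Our main result is a distribution over deterministic mechanisms, each of them truthful and exactly revenue monotone, whose expected revenue is at least $1/20-\varepsilon$ of the first best in every market. With other parameters the fraction approaches $1/2$ in large markets. If monotonicity is required only in expectation, we make revenue and liquid welfare monotone together at a fraction $1/10-\varepsilon$, and revenue alone at $1/2-\varepsilon$. The last bound matches, up to $\varepsilon$, the guarantee of first-price pacing, which we show can lose almost half of its revenue to a single refinement. Some sacrifice is necessary: no truthful monotone mechanism matches the first-price auction on all instances where that auction respects the budgets.
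\end{abstract}

\section{Introduction}

An advertising platform predicts how likely each user is to convert for each advertiser, collects a target cost per acquisition and a budget from each advertiser, and allocates impressions. The prediction model is replaced far more often than the auction rules. The platform would therefore like rules under which a better model can never hurt it.

Badanidiyuru~\cite{B26} formalized this property as \emph{model monotonicity}. A model is a partition of the users with calibrated predictions, and a better model is a finer partition. His main positive theorem states that the first-price auction (FPA) with uniform bidding is revenue monotone for tCPA bidders without budgets, and welfare monotonicity follows. With budgets, the FPA fails. The only monotone rule he gives for that case is a linear program (LP) that bidders can manipulate.

\subsection{Motivation and Central Question}

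Whether incentive compatibility and monotonicity can coexist under budgets is the second open problem of~\cite{B26}. The problem needs a performance requirement to be meaningful. A mechanism that treats all users as one cluster is trivially monotone, but it earns at most a $1/n$ fraction of the optimum when $n$ symmetric advertisers each convert on a different user. We therefore ask: \emph{Is there a truthful, model-monotone mechanism that earns a constant fraction of the first-best revenue when budgets are private?}

The two requirements pull against each other. The LP is monotone because it maximizes the metric itself, and it does so by giving a bidder with a high target just enough conversions to justify charging her budget. A truthful mechanism must give her at least what she could obtain with a lower target. A finer model lets her obtain more, which displaces other bidders while her own payment stays fixed.

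\subsection{Our Contributions}

\paragraph{Revenue Monotonicity with Private Budgets.} Theorem~\ref{thm:main} answers the question affirmatively. The platform divides the bidders into groups at random, once, and may publish the division. For every division, the resulting mechanism is deterministic and truthful, and no refinement lowers its revenue at any profile of types. Only the constant-factor guarantee involves an expectation.

\paragraph{Liquid Welfare and Better Ratios.} Theorem~\ref{thm:lottery} extends the welfare half of the earlier result. Its mechanism has revenue equal to liquid welfare, and their expectation is monotone and within a constant factor of the optimum. Theorem~\ref{thm:grid} raises the factor to $1/2-\varepsilon$ for expected revenue. Theorem~\ref{thm:quota} makes both metrics monotone for every draw of the coins, at a logarithmic factor.

\paragraph{Limits.} Theorem~\ref{thm:imposs} shows that a truthful monotone mechanism must give up some revenue even on instances where the unpaced FPA violates no budget. Theorem~\ref{thm:half} shows that the worst-case loss of first-price pacing under refinement is exactly one half. The budgeted tCPA example in~\cite{B26} loses $16.8\%$.

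\paragraph{Key Insights.} We collect \emph{exactly} half of a monotone benchmark. No bidder may influence the amount asked of her, so each faces a benchmark computed without her report. The resulting error is on the scale of one bidder's payment, however many bidders there are. It can then be cancelled by selling uniform slices of the traffic, whose worth does not depend on the model.

\section{Related Work}

\paragraph{Autobidding and Pacing.} The autobidding model goes back to Aggarwal et al.~\cite{ABM19}, and liquid welfare to Dobzinski and Paes Leme~\cite{DP14}. Conitzer et al.~\cite{C22} introduced first-price pacing equilibria and characterized them by the greatest budget-feasible multipliers. Incentive compatibility of first-price auctions with uniform bidding is studied in~\cite{AMP23,LSW26}. Pacing attains half of the first best, and this is tight~\cite{LSW26,CIS26,AK26}. Smoothing the auction to remove ties is an idea of Borgs et al.~\cite{Bo07}, developed further in~\cite{AK26}. Our Lemma~\ref{lem:pacing} adapts these known arguments to the smoothing we use.

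\paragraph{Prior-Free Auctions.} Random partitions, offers that ignore a bidder's own report, and the extraction of a revenue target come from competitive auctions~\cite{G06}. Rounding to a random grid appears in consensus estimates~\cite{GH03}. Setting agents aside to settle an imbalance is a classical device for budget balance~\cite{GL79}. There the designated agents receive a surplus. Here they must pay a shortfall, subject to constraints that they report themselves.

\paragraph{Other Monotonicity Results.} Goel and Khani~\cite{GK14} study revenue monotonicity with respect to bids and participation. Tunuguntla et al.~\cite{TMP26} obtain revenue that increases with the granularity of targeting information in a Bayesian setting. Our guarantees use no prior and hold at each type profile.

\paragraph{Positioning.} The closest results are the LP of~\cite{B26}, which is monotone but not truthful, and the market-clearing mechanism of Liu et al.~\cite{LSW26}, which addresses incentives but is not monotone. We know of no earlier mechanism that has both properties under budgets together with a constant approximation ratio.

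\section{Model Definition and Problem Setting}

\subsection{Prediction Models and Refinement}

We use the framework of~\cite{B26}. There is a finite set $\cU$ of users and a set $\cA=\{1,\dots,n\}$ of bidders, with $n\ge2$. User $u$ converts for bidder $i$ with probability $p_i(u)$.

\begin{definition}[Models]
A \emph{model} $\cM$ is a partition of $\cU$ into clusters. For each cluster $C$ it publicly predicts the average of $p_i$ over $C$, or equivalently the total $a_{iC}=\sum_{u\in C}p_i(u)$. We write $\cM'\succeq\cM$ if each cluster of $\cM$ is a union of clusters of $\cM'$.
\end{definition}

The total $Q_i=\sum_C a_{iC}$ is the same in all models, and we assume $Q_i>0$. As in the LP of~\cite{B26} and in pacing equilibria, traffic is divisible. An \emph{allocation} is an array $x\ge0$ with $\sum_i x_{iC}\le1$ for every $C$. It gives bidder $i$ the expected number of conversions $q_i=\sum_C a_{iC}x_{iC}$.

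\subsection{Evaluation Criteria Metrics}

Bidder $i$ has a private \emph{type}, consisting of a target $t_i\in(0,\infty)$ and a budget $B_i\in(0,\infty]$. The most she can pay for $q$ conversions is
\[
W_i(q)=\min\{B_i,\,t_iq\}.
\]
This function is nondecreasing, and $W_i(\alpha q)\ge\alpha W_i(q)$ for $\alpha\in[0,1]$. Given payments $\pi_i\ge0$, revenue is $\Rev=\sum_i\pi_i$ and liquid welfare is $\LW=\sum_iW_i(q_i)$. The first best $\OPT(\cM)$ is the maximum of $\LW$ over all allocations. It is the value of the LP of~\cite{B26}, up to normalization by $|\cU|$.

\section{Auction Mechanisms and Bidder Models}

\subsection{Bidders, Truthfulness and Monotonicity}

An outcome $(q,\pi)$ is \emph{acceptable} to bidder $i$ if $\pi\le W_i(q)$ for her true type. Her utility is $q$ if the outcome is acceptable and $-\infty$ otherwise. This is the standard tCPA bidder~\cite{B26,LSW26}. In particular, she is indifferent among acceptable payments for the same conversions.

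\begin{definition}[Truthfulness]
A deterministic mechanism maps the model's predictions and the reported types to an allocation and payments. It is \emph{truthful} if, whatever the others report, a bidder's true report gives her an acceptable outcome, and no report gives her an acceptable outcome with more conversions. A randomized mechanism is \emph{universally truthful} if it is a distribution over truthful deterministic mechanisms, drawn independently of the model and the reports.
\end{definition}

Under truthful reporting $\Rev\le\LW\le\OPT$, so each approximation guarantee for revenue also holds for liquid welfare.

\begin{definition}[Monotonicity]
A metric $F$ is \emph{monotone} for a deterministic mechanism if $F(\cM')\ge F(\cM)$ for all type profiles and all $\cM'\succeq\cM$. For a randomized mechanism, $F$ is monotone \emph{in every draw} if this holds for each outcome of the coins, and \emph{in expectation} if it holds for $\E F$.
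\end{definition}

\subsection{Slices}

A \emph{$d$-slice} is a $d$ fraction of every cluster. It gives bidder $i$ exactly $dQ_i$ conversions, so her \emph{slice value}
\[
m_i=W_i(dQ_i)
\]
does not depend on the model. We \emph{rank} bidders by decreasing reported slice value, with ties going to the lower index.

\subsection{First-Price Pacing and Its Smoothing}

In the FPA with uniform bidding, bidder $i$ bids $\beta_i\le t_i$ per conversion. Each cluster is divided among the bidders with the highest $\beta_ia_{iC}$, who pay their bids. The \emph{unpaced FPA} has $\beta=t$ and gives ties to the lowest index. In a \emph{pacing equilibrium}, ties may be split, all budgets are respected, and $\beta_i<t_i$ only if $i$ spends her whole budget.

Exact ties allow manipulation. Suppose that two bidders with target $1$ and no budget compete for one sure conversion. One of them gets at most half of it. By reporting target $2$ and budget $3/4$, she gets three quarters at unit price $1$. We therefore smooth the auction.

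Fix any $\eta\in(0,1)$, thought of as close to $1$. Choose $k\ge2$ with $\eta n^{1/k}\le1$, and put $k'=k/(k-1)$. A \emph{market} consists of a set $N\subseteq\cA$ of bidders, their types, and a supply $\sigma\in(0,1]$. Its \emph{benchmark} is
\begin{equation}\label{eq:V}
V=\max\Big\{\sum_{i\in N}W_i(q_i)\;:\;x\ge0,\ \ \|(x_{iC})_{i\in N}\|_{k'}\le\sigma\eta\ \text{ for all }C\Big\}.
\end{equation}
By H\"older's inequality, each such $x$ satisfies $\sum_ix_{iC}\le n^{1/k}\sigma\eta\le\sigma$.

\begin{definition}[Smoothed Pacing]
For $\beta\in[0,\infty)^N$ let $L_C(\beta)=\|(\beta_ia_{iC})_{i\in N}\|_k$ and
\[
x_{iC}(\beta)=\sigma\eta\Big(\frac{\beta_ia_{iC}}{L_C(\beta)}\Big)^{k-1},\qquad
q_i(\beta)=\sum_Ca_{iC}x_{iC}(\beta),\qquad s_i(\beta)=\beta_iq_i(\beta),
\]
with $0/0=0$. Call $\beta$ \emph{feasible} if $\beta_i\le t_i$ and $s_i(\beta)\le B_i$ for all $i\in N$. \emph{Smoothed pacing} takes the coordinatewise greatest feasible $\beta$, allocates $x(\beta)$, and charges $s_i(\beta)$.
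\end{definition}

We write $q_i$ and $s_i$ for the values at this greatest vector, and set
\[
R=\sum_{i\in N}s_i,\qquad D_i=s_i\Big(1-\frac{\beta_i}{t_i}\Big),\qquad D=\sum_{i\in N}D_i .
\]
A superscript $-i$ refers to the same market without bidder $i$. An empty market has $V=R=0$. The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Benchmark]\label{lem:bench}
In every market:
\begin{enumerate}
\item[(a)] $V(\cM')\ge V(\cM)$ whenever $\cM'\succeq\cM$.
\item[(b)] $0\le V-V^{-i}\le W_i(\sigma Q_i)$.
\item[(c)] $V\ge\sum_{i\in N}W_i(\sigma\eta q_i^*)$ for the conversions $q^*$ of any allocation.
\end{enumerate}
\end{lemma}

\begin{lemma}[Smoothed Pacing]\label{lem:pacing}
In every market:
\begin{enumerate}
\item[(a)] The greatest feasible vector exists and is positive. Each $i$ has $\beta_i=t_i$ or $s_i=B_i$, and hence $s_i=W_i(q_i)$.
\item[(b)] $R\le V\le R+D\le2R$.
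\item[(c)] Suppose another report by $i$ gives her bid $\beta_i'$ and more than $q_i$ conversions. Then every outcome $(g,\pi)$ with $g>q_i$ and $\pi\ge\beta_i'g$ is unacceptable to type $(t_i,B_i)$. In particular, smoothed pacing is truthful.
\item[(d)] $s_j^{-i}\ge s_j$ for all $j\ne i$, $\ \sum_{j\ne i}(s_j^{-i}-s_j)\le s_i$, and $0\le R-R^{-i}\le s_i$.
\item[(e)] If $B_i$ alone is replaced by $\min\{B_i,c\}$ with $c>0$, then $i$ pays $\min\{s_i,c\}$ and receives at most $q_i$ conversions.
\end{enumerate}
\end{lemma}

\section{Main Results}

\subsection{Summary of Results}

Table~\ref{tab} compares our mechanisms with the known ones. This section gives proof sketches, and Appendix~\ref{app:proofs} gives complete proofs.

\begin{table}[ht]
\centering\small
\caption{Guarantees for tCPA bidders. All rows but the first allow budgets. A dash means that no claim is made. The parameter $\eta<1$ is arbitrary.}\label{tab}
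\medskip
\begin{tabular}{lcccc}
\toprule
Mechanism & Truthful & $\Rev$ monotone & $\LW$ monotone & Fraction of $\OPT$\\
\midrule
FPA, no budgets~\cite{B26} & yes & yes & yes & $1$\\
LP~\cite{B26} & no & yes & yes & $1$\\
Pacing~\cite{LSW26,CIS26} & up to ties & no & no & $1/2$\\
\midrule
Balancing (Thm.~\ref{thm:main}) & yes & every draw & --- & $\eta/20$\\
Lottery (Thm.~\ref{thm:lottery}) & yes & expectation & expectation & $\eta/10$\\
Grid (Thm.~\ref{thm:grid}) & yes & expectation & --- & $\eta/2$\\
Quota (Thm.~\ref{thm:quota}) & yes & every draw & every draw & $1/(1+\ln n)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Positive Results: Monotonicity Guarantees}

\subsubsection{Revenue in Every Draw}

\begin{definition}[Balancing Mechanism]
Fix disjoint \emph{balancing groups} $T_1,\dots,T_r\subseteq\cA$ and a slice size $d\in(0,1/(2r))$. Let $N$ be the set of remaining bidders.
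\begin{enumerate}
\item The top-ranked member of $T_h$ is its \emph{leader}. Let $y_h\ge y_h'$ be the two largest slice values in $T_h$, with missing values read as $0$. Put $z=\frac12\sum_hy_h$. If $z=0$, sell nothing and set $G=0$.
\item Form the market on $N$ with supply $\sigma=1-2rd$ and types $(t_i,\min\{B_i,z\})$. Put $G=V/2$, and for $i\in N$ put
\[
c_i=\Big(\tfrac12V^{-i}-\sum_{j\in N,\ j<i}s_j^{-i}\Big)^+ .
\]
If $c_i=0$, bidder $i$ gets and pays nothing. Otherwise she gets the conversions and the payment that smoothed pacing would give her in this market if her budget alone were further capped at $c_i$. By Lemma~\ref{lem:pacing}(e), these conversions can be delivered by scaling down her allocation $x_i(\beta)$.
\item Let $X$ be the total payment in Step 2, and put $e_h=(G-X)\,y_h/(2z)$. In each nonempty group $T_h$:
\begin{itemize}
\item The leader gets a $d$-slice and pays $\frac14(y_h+3y_h')+(e_h-y_h')^+$.
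\item Among the other members, if there are any, the one with the largest $\min\{m_i,e_h\}$ gets a second $d$-slice and pays that amount. Ties go to the lower index.
\end{itemize}
All other members get and pay nothing.
\end{enumerate}
\end{definition}

\begin{theorem}[Revenue Monotonicity with Private Budgets]\label{thm:main}
For every choice of groups and slice size, the balancing mechanism is truthful and
\begin{equation}\label{eq:main}
\Rev(\cM)=G(\cM)+\frac14\sum_h(y_h+3y_h').
\end{equation}
Consequently $\Rev(\cM')\ge\Rev(\cM)$ whenever $\cM'\succeq\cM$. Moreover:
\begin{enumerate}
\item[(i)] Let $r=1$ and $d=2/5$, and put each bidder in $T_1$ independently with probability $1/2$. Then $\E\Rev\ge\frac{\eta}{20}\OPT$ on every instance.
\item[(ii)] Let $r=2$ and $d=\delta<1/4$, and assign bidders independently to $T_1,T_2,N$ with probabilities $\delta,\delta,1-2\delta$. Then $\E\Rev\ge\frac\eta2(1-4\delta)^2\OPT$ on every instance in which $B_i\le\min\{\delta t_iQ_i,\ \delta^2\OPT\}$ for all $i$.
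\end{enumerate}
\end{theorem}

The large-market condition in (ii) is used only for the ratio. Truthfulness and monotonicity hold on all inputs.

\begin{proof}[Proof Sketch]
Pacing raises at least $G$, and the caps $c_i$ try to collect exactly $G$ from the bidders in index order. Since each cap ignores one bidder, the total falls short by at most $3z/2$. The second slice of group $h$ collects $\min\{e_h,y_h'\}$. If this is less than $e_h$, the leader's slice value exceeds the runner-up's by enough for her to pay the rest. See Appendix~\ref{app:main}.
\end{proof}

\subsubsection{Revenue and Liquid Welfare Together}

Payments do not affect liquid welfare, so for this metric the error must be cancelled through the allocation.

\begin{definition}[Lottery Mechanism]
Use slices of size $1/2$. Let $\ell$ be the top-ranked bidder, and let $y\ge y'$ be the two largest slice values. Form the market on $N=\cA\setminus\{\ell\}$ with the reported types and supply $1/2$. Put
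\[
\lambda_i=\frac{V^{-i}}{2R^{-i}}\quad(0/0=0),\qquad X=\sum_{i\in N}\lambda_is_i,\qquad e=\frac23\Big(X-\frac V2+\frac{y'}2\Big).
\]
Draw $\xi_0,\dots,\xi_n$ independently and uniformly from $(0,1)$, and independently choose a branch.
\begin{itemize}
\item With probability $2/5$: bidder $\ell$ gets a slice and pays $y$, and each $i\in N$ with $\xi_i\le\lambda_i$ gets her smoothed pacing outcome.
\item With probability $3/5$: bidder $\ell$ gets a slice and pays $y$ if $\xi_0y\ge e$. Nothing else is sold.
\end{itemize}
\end{definition}

\begin{theorem}[Revenue and Liquid Welfare Monotonicity]\label{thm:lottery}
The lottery mechanism is universally truthful, has $\Rev=\LW$ in every draw, and satisfies
\[
\E\Rev=\E\LW=y-\frac{y'}5+\frac V5\ \ge\ \frac\eta{10}\OPT .
\]
Both metrics are therefore monotone in expectation.
\end{theorem}

\begin{proof}[Proof Sketch]
The error $X-V/2$ is an average of single-bidder effects, which gives $0\le e\le y'$. The second branch then raises $y-e$ in expectation and cancels the error. See Appendix~\ref{app:lottery}.
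\end{proof}

\subsubsection{Matching the Guarantee of Pacing}

\begin{definition}[Grid Mechanism]
Draw a Poisson point process $\Gamma$ on $(0,\infty)$ with intensity $\mathrm dg/g$. Run smoothed pacing on all bidders with supply $1$. Scale down each bidder's allocation so that she gets $\hat q_i=\max(\Gamma\cap(0,q_i])$ conversions, and charge her
\[
\pi_i=(1-\lambda)\beta_i\hat q_i+\lambda W_i(\hat q_i),\qquad\text{where }\lambda=\frac{V-R}{D}\quad(0/0=0).
\]
\end{definition}

\begin{theorem}[Half of the First Best]\label{thm:grid}
The grid mechanism is universally truthful, and $\E\Rev=V/2\ge\frac\eta2\OPT$. Its revenue is therefore monotone in expectation.
\end{theorem}

\begin{proof}[Proof Sketch]
A bidder cannot afford the next grid point, so any payment between $\beta_i\hat q_i$ and $W_i(\hat q_i)$ preserves truthfulness. These two extremes raise $R/2$ and $(R+D)/2$ in expectation, and $V/2$ lies between them. See Appendix~\ref{app:grid}.
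\end{proof}

\subsubsection{Both Metrics in Every Draw}

\begin{definition}[Quota Mechanism]
Let $H=1+\ln n$. Draw $d$ from the distribution with mass $1/H$ at $1/n$ and density $1/(Hd)$ on $(1/n,1]$. Call a set of bidders \emph{servable} if some allocation gives each member $i$ exactly $dQ_i$ conversions. Serve a servable set with the largest total of $m_i=W_i(dQ_i)$, breaking ties by a fixed order on sets, and charge each member $m_i$.
\end{definition}

\begin{theorem}[Both Metrics in Every Draw]\label{thm:quota}
The quota mechanism is universally truthful. In every draw, $\Rev=\LW$ and this quantity is monotone. Moreover, $\E\Rev\ge\OPT/(1+\ln n)$.
\end{theorem}

\begin{proof}[Proof Sketch]
Refinement enlarges the family of servable sets, and the distribution of $d$ covers each bidder's optimal share equally well. See Appendix~\ref{app:quota}.
\end{proof}

\subsection{Negative Results}

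One might hope to keep the unpaced FPA wherever it respects the budgets and to alter it only elsewhere. This is impossible.

\begin{theorem}[No Lossless Extension of the FPA]\label{thm:imposs}
Let $F$ be revenue or liquid welfare, and consider a universally truthful mechanism for which $F$ is monotone in expectation. There is a two-bidder instance on which the unpaced FPA respects all budgets and $\E F$ is at most $14/15$ of that auction's revenue.
\end{theorem}

\begin{theorem}[Exact Loss of First-Price Pacing]\label{thm:half}
In pacing equilibria, $\Rev(\cM')\ge\frac12\Rev(\cM)$ whenever $\cM'\succeq\cM$, and $\frac12$ cannot be replaced by a larger constant. The same holds for liquid welfare.
\end{theorem}

\subsection{Discussion}

Budgets create a conflict between incentives and monotonicity, as~\cite{B26} suggested, but resolving it costs only a constant factor. Our mechanisms pay this cost by leaving some traffic unsold, so on a given instance they may earn less than pacing, even if no bidder has a budget. They use only the current model and need no record of earlier ones. The revenue identities assume that the benchmarks and pacing vectors are computed exactly.

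\section{Counterexamples}

We give the construction for Theorem~\ref{thm:imposs} here. Theorem~\ref{thm:half} is proved in Appendix~\ref{app:counter}.

\begin{proof}[Proof of Theorem~\ref{thm:imposs}]
Take three users with the following conversion probabilities.
\begin{center}
\begin{tabular}{lccccc}
\toprule
& $u_1$ & $u_2$ & $u_3$ & Target & Budget\\
\midrule
Bidder 1 & $1/4$ & $3/4$ & $0$ & $1$ & $\infty$\\
Bidder 2 & $1$ & $0$ & $1$ & $t\in\{1/2,1\}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Let $\cM=\{\{u_1,u_2\},\{u_3\}\}$, and let $\cM'$ consist of singletons. At $(\cM,t=1)$, the unpaced FPA gives $u_1,u_2$ to bidder 1 and $u_3$ to bidder 2, and raises $2$. At $(\cM',t=1/2)$, it gives $u_2$ to bidder 1 and $u_1,u_3$ to bidder 2, and raises $7/4$. In both cases bidder 2 spends $1$.

Let $\bar q(t)$ be bidder 2's expected conversions in the given mechanism under $\cM'$. An outcome acceptable at target $1/2$ is acceptable at target $1$, so truthfulness gives $\bar q(1)\ge\bar q(1/2)$. Every allocation satisfies $q_1+q_2/4\le5/4$, and $F\le q_1+\min\{1,tq_2\}$. Hence
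\[
\E F(\cM',\tfrac12)\le\tfrac54+\tfrac14\bar q(\tfrac12),\qquad
\E F(\cM,1)\le\E F(\cM',1)\le\tfrac94-\tfrac14\bar q(1).
\]
Adding these gives $\E F(\cM',\frac12)+\E F(\cM,1)\le\frac72=\frac{14}{15}\big(\frac74+2\big)$. One of the two instances therefore has the claimed property.
\end{proof}

\section{Conclusion}

\paragraph{Summary.} Revenue monotonicity for tCPA bidders, previously available from a truthful auction only without budgets, extends to private budgets at a constant-factor loss. The same is true of liquid welfare in expectation. Some loss is unavoidable.

\paragraph{Implications.} Within the calibrated model, a platform can fix truthful auction rules under which no later refinement lowers revenue. For expected revenue, it can do so with essentially the worst-case guarantee of first-price pacing.

\section*{Impact Statement}
This work is theoretical. Its guarantees concern platform totals, and an individual advertiser may still lose from a refinement. They do not account for the privacy costs of finer targeting.

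\appendix

\section{Proofs of Main Positive Results}\label{app:proofs}

In the proofs of the theorems, $q^*$ denotes the conversions of an allocation attaining $\OPT(\cM)$, and $w_i=W_i(q_i^*)$ for the true types. Thus $\sum_iw_i=\OPT$. For every slice size $d$,
\begin{equation}\label{eq:slice}
m_i\ge dW_i(Q_i)\ge dw_i .
\end{equation}

\subsection{Proofs of Lemmas~\ref{lem:bench} and~\ref{lem:pacing}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
(a) This is the lifting argument of~\cite{B26}. Give each cluster of $\cM'$ the shares of the cluster of $\cM$ that contains it. This preserves the constraints of~\eqref{eq:V} and every $q_i$.

(b) A solution without $i$ extends to one with $i$ by giving her nothing. Conversely, deleting $i$ from a solution preserves the constraints. It loses at most $W_i(\sigma Q_i)$, because $x_{iC}\le\sigma$ for all $C$.

(c) If $x^*$ is an allocation, then $\sigma\eta x^*$ satisfies the constraints of~\eqref{eq:V}, since $\|\cdot\|_{k'}\le\|\cdot\|_1$.
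\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pacing}]
We use four facts that follow from the formulas.
\begin{itemize}
\item The functions $q_i$ and $s_i$ are nonincreasing in $\beta_j$ for $j\ne i$.
\item For $\rho>0$, we have $q_i(\rho\beta)=q_i(\beta)$ and $s_i(\rho\beta)=\rho s_i(\beta)$.
\item The function $s_i$ is continuous. This includes points where some $L_C$ vanishes, since the term of cluster $C$ is at most $L_C$.
\item The total $\sum_is_i(\beta)=\sigma\eta\sum_CL_C(\beta)$ is nondecreasing in $\beta$.
\end{itemize}

(a) The feasible set is compact and contains a small positive vector. It is closed under coordinatewise maxima: the maximum of two feasible vectors agrees with one of them in coordinate $i$ and is at least as large elsewhere, so $i$ spends at most $B_i$ there. Choose a feasible maximizer of each coordinate and take their coordinatewise maximum. This is the greatest feasible vector, and it is positive.

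If $\beta_i<t_i$ and $s_i<B_i$, a small increase of $\beta_i$ preserves feasibility, which is a contradiction. Thus one of the inequalities $s_i\le t_iq_i$ and $s_i\le B_i$ is tight.

(b) For each $C$, the vector $(x_{iC}(\beta))_i$ has $k'$-norm $\sigma\eta$ or $0$. With (a), this gives $R\le V$. Next, for every $g\ge0$,
\[
W_i(g)\le\beta_ig+D_i .
\]
This is clear if $\beta_i=t_i$. Otherwise $s_i=B_i$, and the right side is a convex combination of $t_ig$ and $B_i$. Sum this inequality at a maximizer $x$ of~\eqref{eq:V} and apply H\"older's inequality:
\[
V\le\sum_C\sum_i\beta_ia_{iC}x_{iC}+D\le\sigma\eta\sum_CL_C(\beta)+D=R+D .
\]
Finally, $D_i\le s_i$ gives $D\le R$.

(c) Let $\beta'$ be the pacing vector after the change of report. We claim that $\beta_i'>\beta_i$. Suppose not, and put $\rho=\max_j\beta_j/\beta_j'\ge1$, so that $\beta\le\rho\beta'$.

If $i$ attains the maximum, then $q_i(\beta)\ge q_i(\rho\beta')=q_i(\beta')$, contrary to the hypothesis. Otherwise some $j\ne i$ attains it, and $\rho>1$. Then $\beta_j'<\beta_j\le t_j$, so $s_j(\beta')=B_j$ by (a). It follows that $s_j(\beta)\ge s_j(\rho\beta')=\rho B_j>B_j$, contrary to feasibility. This proves the claim.

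Now let $g>q_i$ and $\pi\ge\beta_i'g$. If $\beta_i=t_i$, then $\pi>t_ig$. Otherwise $\pi>\beta_iq_i=B_i$. Taking $g=q_i(\beta')$ and $\pi=s_i(\beta')$ gives truthfulness.

(d) Extend $\beta^{-i}$ by a zero in coordinate $i$. The result is feasible in the full market, so it is at most $\beta$. Hence $R^{-i}\le R$. Let $j\ne i$. If $\beta_j^{-i}<t_j$, then $s_j^{-i}=B_j\ge s_j$. Otherwise $\beta_j^{-i}=\beta_j=t_j$, and $j$ faces weakly lower bids without $i$, so again $s_j^{-i}\ge s_j$. The remaining claims follow from
\[
(R-R^{-i})+\sum_{j\ne i}(s_j^{-i}-s_j)=s_i,
\]
in which all terms are nonnegative.

(e) The feasible set shrinks, so the new vector satisfies $\beta'\le\beta$. If $c\ge s_i$, then $\beta$ remains feasible and nothing changes. Let $c<s_i$, so that the new budget is $c$. If $s_i(\beta')<c$, then (a) gives $\beta_i'=t_i$ and hence $\beta_i'=\beta_i$. Then $s_i(\beta')\ge s_i>c$, a contradiction. So $i$ pays $c$. Her new outcome is acceptable to her original type, so by (c) it has at most $q_i$ conversions.
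\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Slice values are positive, so $z=0$ only if all groups are empty. Truthfulness and~\eqref{eq:main} are then trivial. In steps (1)--(4) we assume $z>0$. The allocation is feasible, since the market uses at most $1-2rd$ of each cluster and at most $2r$ slices are sold.

\medskip\noindent\textbf{(1) The shortfall is small.}
For $i\in N$ let $P_i=\sum_{j\in N,\,j<i}s_j$. Budgets in the market are at most $z$, so Lemmas~\ref{lem:bench}(b) and~\ref{lem:pacing}(d) give
\[
G-\frac z2\le\frac{V^{-i}}2\le G,\qquad P_i\le\sum_{j\in N,\,j<i}s_j^{-i}\le P_i+z .
\]
Therefore
\[
\big(G-\tfrac32z-P_i\big)^+\le c_i\le(G-P_i)^+ .
\]
By Lemma~\ref{lem:pacing}(e), $X=\sum_{i\in N}\min\{s_i,c_i\}$. The intervals $[P_i,P_i+s_i]$ tile $[0,R]$, so for every real $\tau\le R$,
\[
\sum_{i\in N}\min\{s_i,(\tau-P_i)^+\}=\tau^+ .
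\]
Lemma~\ref{lem:pacing}(b) gives $G\le R$. Taking $\tau=G$ and $\tau=G-\frac32z$ yields $G-\frac32z\le X\le G$. Hence, at every profile of reports,
\begin{equation}\label{eq:e}
0\le e_h\le\tfrac34y_h,\qquad\sum_he_h=G-X .
\end{equation}

\medskip\noindent\textbf{(2) Revenue and monotonicity.}
The second slice of a nonempty group $T_h$ raises $\min\{y_h',e_h\}$. This formula also covers a group with one member, where $y_h'=0$. The group therefore pays
\[
\tfrac14(y_h+3y_h')+(e_h-y_h')^++\min\{y_h',e_h\}=\tfrac14(y_h+3y_h')+e_h .
\]
Summing over groups and adding $X$ proves~\eqref{eq:main}. The numbers $y_h$, $y_h'$ and $z$ do not depend on the model. The market thus has the same bidders, types and supply in all models, and $G$ is monotone by Lemma~\ref{lem:bench}(a).

\medskip\noindent\textbf{(3) Truthfulness in the market.}
Let $i\in N$. The number $K=\min\{z,c_i\}$ does not depend on her report. If $K=0$, she gets nothing under every report. Otherwise the report $(t,B)$ gives her the smoothed pacing outcome for $(t,\min\{B,K\})$, against types of the other bidders that she cannot affect. Her payment is at most $K$. So any such outcome that is acceptable to $(t_i,B_i)$ is acceptable to $(t_i,\min\{B_i,K\})$. By Lemma~\ref{lem:pacing}(c), it has no more conversions than her truthful outcome, which is itself acceptable.

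\medskip\noindent\textbf{(4) Truthfulness in the groups.}
By~\eqref{eq:e}, $(e_h-y_h')^+\le\frac34(y_h-y_h')$, so a truthful leader pays at most her slice value $y_h$. A truthful winner of the second slice also pays at most her slice value. No report earns more than one slice. It remains to consider a member $i\in T_h$ who gets nothing when truthful. She has $m_i\le y_h$. Suppose that she wins a slice by a report with slice value $\tilde m$.

If she becomes the leader, then $\tilde m>m_i$, and the new second-largest slice value is the old $y_h$. She pays at least $\frac14(\tilde m+3y_h)>m_i$, which is unacceptable.

If she does not become the leader, then all leaders and their slice values are unchanged. So are $z$, the market, and $e_h$. To win the second slice she needs $\min\{\tilde m,e_h\}>\min\{m_i,e_h\}$. This forces $m_i<e_h$, so her payment $\min\{\tilde m,e_h\}$ exceeds $m_i$ and is unacceptable.

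\medskip\noindent\textbf{(5) Proof of (i).}
Here $\sigma=1/5$. Call bidder $i$ \emph{covered} if she leads $T_1$, or if $i\in N$ and a bidder ranked above her belongs to $T_1$. Given the coins of all bidders ranked above $i$, exactly one value of her own coin makes her covered. She is thus covered with probability $1/2$.

If $i$ is the leader, then $y_1/4\ge w_i/10$ by~\eqref{eq:slice}. If $i\in N$ is covered, then $z\ge m_i/2\ge w_i/5$, and so
\[
\min\{z,\,W_i(\sigma\eta q_i^*)\}\ge\eta w_i/5 .
\]
Lemma~\ref{lem:bench}(c), applied with the capped budgets, shows that $G$ is at least $\eta/10$ times the total $w_i$ of the covered bidders in $N$. By~\eqref{eq:main},
\[
\Rev\ge\frac\eta{10}\sum_{i\text{ covered}}w_i .
\]
Taking expectations proves (i).

\medskip\noindent\textbf{(6) Proof of (ii).}
Here $\sigma=1-4\delta$ and $m_i=B_i$. Now call $i$ covered if $i\in N$ and each of the two groups contains a bidder ranked above her. In that case $z\ge B_i$, so the cap $z$ leaves her budget unchanged. Lemma~\ref{lem:bench}(c) gives
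\[
\Rev\ge G\ge\frac{\sigma\eta}2\sum_{i\text{ covered}}w_i .
\]
The bidder of rank $j$ is covered with probability at least $1-2\delta-2(1-\delta)^{j-1}$. Since $w_i\le B_i\le\delta^2\OPT$,
\[
\E\sum_{i\text{ covered}}w_i\ge(1-2\delta)\OPT-2\delta^2\OPT\sum_{j\ge1}(1-\delta)^{j-1}=(1-4\delta)\OPT .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lottery}}\label{app:lottery}

\begin{proof}
\textbf{(1) Truthfulness.} Fix the coins. Under truthful reporting, every bidder pays exactly $W_i$ of her conversions, by Lemma~\ref{lem:pacing}(a) and the definition of $y$. So all outcomes are acceptable and $\Rev=\LW$.

In the first branch, no report gives bidder $i$ more than $Q_i/2$ conversions, so $\ell$ cannot gain. Another bidder can take the top rank only by overstating her slice value, which she must then pay. Her other reports leave $N$ and $\lambda_i$ unchanged. She is served under all of them or under none, and Lemma~\ref{lem:pacing}(c) applies.

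In the second branch, fix bidder $i$ and the reports of the others. Whenever $i$ ranks first, $e$ is computed from the other reports alone. Whether she gets the slice is therefore a nondecreasing function of her reported slice value, and she pays that value if she does. A loser can win only at an unacceptable price, and a winner cannot get more.

\medskip\noindent\textbf{(2) The error.} Lemma~\ref{lem:pacing}(b) gives $\lambda_i\in[0,1]$. Since $\lambda_iR^{-i}=V^{-i}/2$,
\[
\lambda_iR-\frac V2=\lambda_i(R-R^{-i})-\frac{V-V^{-i}}2 .
\]
For $i\in N$ we have $s_i\le W_i(Q_i/2)\le y'$. By Lemmas~\ref{lem:pacing}(d) and~\ref{lem:bench}(b), both $R-R^{-i}$ and $V-V^{-i}$ lie in $[0,y']$. The displayed quantity thus lies in $[-y'/2,\,y']$. Since $n\ge2$, we have $R>0$, and
\[
X-\frac V2=\sum_{i\in N}\frac{s_i}R\Big(\lambda_iR-\frac V2\Big)
\]
is an average of these quantities. Hence $0\le e\le y'\le y$.

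\medskip\noindent\textbf{(3) Expected revenue.} The first branch raises $y+X$ in expectation. The second raises $y(1-e/y)=y-e$. Therefore
\[
\E\Rev=\tfrac25(y+X)+\tfrac35(y-e)=y-\frac{y'}5+\frac V5 .
\]
The bidder $\ell$ and the numbers $y,y'$ do not depend on the model, so this is monotone by Lemma~\ref{lem:bench}(a). Finally, $y-y'/5\ge\frac45y\ge\frac25w_\ell$ by~\eqref{eq:slice}, and $V\ge\frac\eta2(\OPT-w_\ell)$ by Lemma~\ref{lem:bench}(c). These two bounds give the ratio.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}\label{app:grid}

\begin{proof}
Almost surely, $\Gamma$ is locally finite in $(0,\infty)$ and accumulates at $0$. We discard the other draws. Since $q_i>0$, each $\hat q_i$ is well defined. Lemma~\ref{lem:pacing}(b) gives $\lambda\in[0,1]$ and $R+\lambda D=V$.

\medskip\noindent\textbf{(1) Truthfulness.} Fix $\Gamma$. From $\beta_i\le t_i$ and $\beta_i\hat q_i\le s_i\le B_i$ we get
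\[
\beta_i\hat q_i\le\pi_i\le W_i(\hat q_i).
\]
So truthful outcomes are acceptable. Suppose a misreport gives $i$ a number of conversions $g>\hat q_i$. Since $g\in\Gamma$, we have $g>q_i$. Her conversions before rounding then also exceed $q_i$, and she pays at least $\beta_i'g$, where $\beta_i'$ is her new bid. By Lemma~\ref{lem:pacing}(c), this outcome is unacceptable.

\medskip\noindent\textbf{(2) Expected revenue.} For $u\in(0,1)$, the process has no point in $(uq_i,q_i]$ with probability $e^{-\ln(1/u)}=u$. So $\hat q_i/q_i$ is uniform on $(0,1)$, and $\E[\beta_i\hat q_i]=s_i/2$.

If $\beta_i=t_i$, then $W_i(\hat q_i)=\beta_i\hat q_i$ and $D_i=0$. Otherwise $\beta_iq_i=B_i$, and
\[
\E W_i(\hat q_i)=B_i\int_0^1\min\Big\{1,\frac{t_iu}{\beta_i}\Big\}\,\mathrm du=B_i\Big(1-\frac{\beta_i}{2t_i}\Big).
\]
In both cases $\E W_i(\hat q_i)=(s_i+D_i)/2$. Hence $\E\Rev=(R+\lambda D)/2=V/2$. Parts (a) and (c) of Lemma~\ref{lem:bench} give monotonicity and the ratio.
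\end{proof}

\subsection{Proof of Theorem~\ref{thm:quota}}\label{app:quota}

\begin{proof}
Fix $d$. Truthful winners pay $W_i(dQ_i)$, so their outcomes are acceptable and $\Rev=\LW$. A winner cannot get more conversions. If a loser weakly lowers her slice value, the chosen set keeps its total and no other total rises, so the same set is chosen. If she raises it and wins, her payment is unacceptable. The mechanism is therefore truthful. By lifting, a set servable under $\cM$ is servable under every $\cM'\succeq\cM$, which gives monotonicity.

Let $f_i=\max\{q_i^*/Q_i,\,1/n\}$. The set $\{i:f_i\ge d\}$ is servable. For $d=1/n$, give every bidder a slice. For $d>1/n$, scale down the optimal allocation. Each member of this set has $m_i\ge(d/f_i)W_i(f_iQ_i)\ge(d/f_i)w_i$. Moreover,
\[
\E\big[d\cdot\mathbf 1\{d\le f_i\}\big]=\frac{1/n+(f_i-1/n)}H=\frac{f_i}H .
\]
Hence $\E\Rev\ge\sum_iw_i/H$.
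\end{proof}

\section{Counterexample Details}\label{app:counter}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
In a pacing equilibrium each bidder pays $W_i(q_i)$, so revenue equals liquid welfare. We use two known facts. All pacing equilibria of an instance have the same prices, and hence the same revenue~\cite{C22}. This revenue is at least $\OPT/2$~\cite[Theorem 3]{CIS26}. Since $\OPT$ is monotone by lifting,
\[
\Rev(\cM')\ge\tfrac12\OPT(\cM')\ge\tfrac12\OPT(\cM)\ge\tfrac12\Rev(\cM).
\]

For tightness, take users $u_0,\dots,u_J$ and bidders $0,\dots,J$, all with target $1$. Bidder $0$ has budget $2$ and converts with probability $1/J$ on each of $u_1,\dots,u_J$. Bidder $i\ge1$ has budget $1/J$ and converts with probability $1$ on $u_0$ and on $u_i$. All other probabilities are zero.

\medskip\noindent\textbf{Coarse model.} The clusters are $\{u_0\}$ and $\{u_1,\dots,u_J\}$. Set every $\beta_i=1$. All bidders tie on the second cluster, and bidder $0$ takes it and pays $1$. The others share $u_0$ equally and pay $1/J$ each. This is a pacing equilibrium with revenue $2$.

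\medskip\noindent\textbf{Fine model.} The clusters are singletons. Set $\beta_0=1$ and $\beta_i=1/J$ for $i\ge1$, so that every user has price $1/J$. Bidder $i\ge1$ takes a $1/J$ share of $u_0$ and a $1-1/J$ share of $u_i$, which exhausts her budget. Bidder $0$ takes the rest. This is a pacing equilibrium with revenue $1+1/J$.

\medskip
The ratio of the two revenues tends to $1/2$ as $J\to\infty$.
\end{proof}

\section{Open Problems}

\begin{enumerate}
\item \emph{Determinism.} Can a single deterministic truthful mechanism be revenue monotone and earn a constant fraction of $\OPT$ on every instance?
\item \emph{Liquid welfare in every draw.} Is the logarithm in Theorem~\ref{thm:quota} necessary?
\item \emph{The best constant.} Can a truthful monotone mechanism guarantee more than half of $\OPT$?
\item \emph{MAX-CPA bidders.} Our results cover tCPA bidders only. Does an analogue hold for bidders with quasi-linear utilities and private budgets?
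\end{enumerate}

\end{document}
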